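# OPTIMAL RATES FOR THE COMPUTATION OF CONCAVITY-RESTRICTED ESTIMATORS BY NONADAPTIVE SEARCH ALONG SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many draws are needed to compute a concave function by searching along segments toward randomly drawn concave functions, as proposed by Matzkin (1999). The functions have $K\ge2$ variables and bounded slopes, the draws are independent of the function sought, and moves along coordinate axes are left out. We first find a sharp bound on the metric entropy of the convex hull of a given number of concave functions.

We then let the function sought be strongly concave, with a Gaussian component of smoothness $s>2$. For the best distribution of the draws, the logarithm of the number of draws needed for accuracy $\varepsilon$ is $\varepsilon^{-\gamma}$, up to logarithmic factors, where

$$\gamma=\frac1s\max\Big\{K-\frac{2(K+1)(s-2)}{K-1},\ \ K+3-2s,\ \ 0\Big\}.$$

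In this model, draws from a Lipschitz parametric family fail with probability one if $s<(K+3)/2$. They can succeed with probability arbitrarily close to one if $s>(K+3)/2$.

## 1 Introduction

This paper studies how far the computation method of Matzkin (1999) can be improved by a better choice of its random draws. The method maximizes a criterion over the values and subgradients of a concave function. Its main step draws a concave function, either from a parametric family or as a minimum of linear functions, and searches the segment joining that function to the current one. Matzkin's convergence theorems give no rate. She also argues that parametric draws alone cannot guarantee convergence.

Every function produced by such steps lies in the convex hull of the starting point and the draws. The performance of the method therefore depends on how large the convex hull of $t$ concave functions can be. Theorem 1 answers this question, in terms of metric entropy, up to constant factors. Theorem 2 gives the optimal number of draws for a random smooth concave function, and Theorem 3 gives the smoothness at which parametric draws become sufficient.

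Several earlier results are related to these. Johansen (1974) and Bronshtein (1978) showed that, in two or more variables, the extremal convex functions are dense. Shephard (1964) showed that indecomposable polytopes can be approximated by Minkowski sums only in a trivial way, and Bakaev, Brunck, and Yehudayoff (2025) made this quantitative for simplices. These results explain why averaging can fail, but they give no rates for smooth functions.

Bronshtein (1976) found the entropy of the whole class of bounded Lipschitz concave functions. The entropy of general convex hulls has been studied by Maurey (see Pisier (1981)), Carl and Pajor (1988), and Carl, Kyrezi, and Pajor (1999). The closest result to Theorem 1 is that of Siegel and Xu (2024). They found the exact order of the entropy of the symmetric convex hull of one particular family, the functions $\max\{0,\theta\cdot x+b\}$. Theorem 1 applies to every family of concave functions with bounded slopes, and it shows that a different exponent takes over when the family is large.

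The smoothness index $(K+3)/2$ appears in Bach (2017) and Mao, Siegel, and Xu (2024), who allow coefficients of both signs. The positive part of Theorem 3 adapts the Radon transform argument of the latter paper. Our other constructions use the decomposition of a function into thin plates, which comes from harmonic analysis (Fefferman (1973), Candès and Donoho (2004)). The new steps are Lemmas 1 and 2, which show that these plates describe how much fine detail a concave function can carry.

Section 2 sets out the problem. Section 3 states the results, and Section 4 illustrates them. Section 5 concludes. All proofs are in the Appendix.

## 2 The optimization problem

Let $K\ge2$ and $X=[0,1]^K$. Let $W$ be the set of concave functions on $X$ that vanish at $0$ and are nondecreasing and 1-Lipschitz in each variable. Given $x^1,\dots,x^N\in X$, set $x^0=0$ and consider

$$
\begin{aligned}
(1)\quad &\underset{\{h^i\},\{T^i\}}{\text{Maximize}}\ \ L(h^1,\dots,h^N)\quad\text{subject to}\\
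&(R.1)\quad h^i\le h^j+T^j\cdot(x^i-x^j), && i,j=0,\dots,N,\\
&(R.2)\quad h^0=0,\quad T^i\in[0,1]^K, && i=0,\dots,N.
\end{aligned}
$$

The interpolation $\min_j\{h^j+T^j\cdot(x-x^j)\}$ shows that the feasible vectors $(h^1,\dots,h^N)$ are the values of the functions in $W$ (Matzkin (1999), Lemma 1).

A *segment search* starts at some $g_0\in W$ and draws $g_1,g_2,\ldots\in W$. After each draw, it moves to a point of the segment joining the current function to the draw. The sequence $(g_i)$ may have any joint distribution that is independent of the function sought. The point on each segment may be chosen in any way.

Matzkin's algorithm also searches along coordinate axes, and we leave those moves out. They cannot change any $h^i$ if every point is observed twice, since $(R.1)$ then forces the two copies to have the same value. For such data our lower bounds hold with those moves included.

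We write $\|\cdot\|$ for the norm of $L^2(X)$, $\|\cdot\|_\infty$ for the supremum norm, and $\|g\|_N^2=N^{-1}\sum_{i=1}^Ng(x^i)^2$. The observations form a *perturbed grid* if $X$ is divided into $N$ equal cubes, each containing one of them. A *parametric family* is a subset of $W$ that is the image of a bounded subset of a Euclidean space under a map that is Lipschitz for $\|\cdot\|_\infty$.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. In Lemmas 1 and 2 and Theorem 1 they depend only on $K$. Elsewhere they may also depend on the model described next.

### 2.1 A model for a smooth concave function

Say that $f\in W$ has *margin* $\kappa>0$ if $f+\kappa|x|^2/2$ is concave and the partial derivatives of $f$ lie in $[\kappa,1-\kappa]$. For example, $\sum_k(3x_k-x_k^2)/4$ has margin $1/4$.

Fix $f_0\in W$ with a positive margin, and numbers $s>2$ and $\sigma>0$. The functions $\phi_\omega(x)=\cos(2\pi\omega\cdot x)+\sin(2\pi\omega\cdot x)$, $\omega\in\mathbb Z^K$, are orthonormal on $X$. The function sought is

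$$(2)\qquad h^*=f_0+u-u(0),\qquad u=\sigma\sum_{\omega\ne0}|\omega|^{-s-K/2}\,\xi_\omega\,\phi_\omega,$$

where the $\xi_\omega$ are independent standard normal variables. Almost surely, $u$ has Hölder smoothness of every order less than $s$.

Let $E$ be the event that $h^*$ belongs to $W$ and has a positive margin. Its probability is positive, and tends to one as $\sigma\to0$. We write $\Pr_E$ for probability conditional on $E$.

### 2.2 Some earlier bounds

Let $\mathcal N(A,r)$ be the smallest number of closed $L^2$ balls of radius $r$ that cover $A$. The $n$th entropy number of $A$ is

$$e_n(A)=\inf\{r:\mathcal N(A,r)\le2^n\}.$$

If $G\subset W$ has at most $2^H$ elements, the theorems of Bronshtein and Maurey give, respectively,

$$(3)\qquad e_n(\operatorname{conv}G)\le Cn^{-2/K}\qquad\text{and}\qquad e_n(\operatorname{conv}G)\le C(H/n)^{1/2}.$$

The first bound does not use the number of draws, and the second does not use concavity. Theorem 1 shows that both are too large by a power of $n$ whenever $H=n^\alpha$ with $0<\alpha<1$.

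## 3 An optimal search along segments

### 3.1 Two properties of concave functions

Let $\delta\in\{1,1/2,1/4,\dots\}$, and divide $X$ into cubes of side $\delta$. Let $P_\delta$ be the orthogonal projection onto the functions that, on each cube, are affine in each variable separately. Put $R_\delta=I-P_\delta$. Thus $R_\delta g$ is the detail of $g$ at scales below $\delta$. The first lemma limits the variety of this detail.

**LEMMA 1:** *For all $g\in W$, $\|R_\delta g\|\le C\delta^{3/2}$. For all $r>0$,*

$$\log\mathcal N(R_\delta W,r)\le C\,\delta^{K+2}\,r^{-(K+1)}.$$

The second lemma goes in the opposite direction. Call a Lipschitz function $v$ *$\eta$-small* if $|\nabla v|\le\eta$ almost everywhere and $v-\eta|x|^2/2$ is concave. Note that

$$(4)\qquad f\text{ has margin }\kappa\ \text{ and }\ v\text{ is }\kappa\text{-small}\quad\Longrightarrow\quad f+v-v(0)\in W.$$

For a unit vector $\theta$, we use orthonormal coordinates $(z,y)$ with $z=\theta\cdot x$ and $y\in R^{K-1}$. A *plate* is a box with half-width $\delta$ in the coordinate $z$ and half-width $\ell$ in each coordinate of $y$.

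**LEMMA 2:** *Let $0<\delta\le\ell\le1$, $b>0$, and a unit vector $\theta$ be given. Put*

$$M=\big\lfloor\min\{\ell^2/\delta^2,\,1/\delta\}\big\rfloor,\qquad B=\max\{\delta\,\ell^{-(K+1)},\ \ell^{-(K-1)}\}.$$

*There exist functions $\chi_k(z)\in[0,1]$ and $q_k(z)$, $k=1,\dots,M$, with the following properties.*

*(i) The part of $X$ on which $\chi_k\neq0$ is covered by $CB$ plates.*

*(ii) Let $v\in C^2(R^K)$ satisfy $|\partial_z^\alpha\partial_y^\beta v|\le b\,\delta^{-\alpha}\ell^{-|\beta|}$ for $\alpha+|\beta|\le2$. Then $v$ is the average of the $M$ functions $v_k=M\chi_kv+q_k$, and each $v_k$ is $Cb\delta^{-2}$-small.*

Each $q_k$ has sharp concave bends along a few parallel hyperplanes. These bends allow a magnified portion of $v$ to be added near the hyperplanes, and they cancel in the average. Hence $v$ is an average of functions that each contain only a fraction of the information in $v$.

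### 3.2 The set that a given number of draws can reach

Define

$$\Phi(n,H)=n^{-2/K}\min\Big\{(H/n)^{\frac{K-1}{2K+2}},\ \ H^{1/2}\,n^{-\frac{K-1}{2K}}\Big\}.$$

**THEOREM 1:** *Let $K\ge2$ and $n,H\ge1$.*

*(i) Every nonempty $G\subset W$ with $|G|\le2^H$ satisfies $e_n(\operatorname{conv}G)\le C\,\Phi(n,H)$.*

*(ii) If $C\log(2n)\le H\le n$, some $G\subset W$ with $|G|\le2^H$ satisfies $e_n(\operatorname{conv}G)\ge c\,\Phi(n,H)$.*

This theorem does not involve the model (2). The two terms in $\Phi$ are equal at $H=n^{(K-1)/(2K)}$. When $H\asymp\log n$, the bound is $n^{-1/2-3/(2K)}\sqrt{\log n}$, which exceeds the rate of Siegel and Xu (2024) only by the logarithmic factor.

### 3.3 Description of the algorithm

Take $L=-\|h-h^*\|_N^2$ in (1), and let $G\subset W$ be finite. The algorithm has three steps.

(0) Choose any $h\in W$.

(1) Draw $g$ uniformly from $G$, independently of earlier draws.

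(2) Replace $h$ by a maximizer of $L$ on the segment $[h,g]$, and return to step (1).

The following lemma is the standard argument of Frank and Wolfe (1956) and Jones (1992). It reduces the design of the algorithm to the choice of $G$.

**LEMMA 3:** *Suppose that $h^*\in W$ is within $\varepsilon/2$ of $\operatorname{conv}G$ in $\|\cdot\|_N$. Then the expected number of draws until $\|h-h^*\|_N\le\varepsilon$ is at most $4K^4\varepsilon^{-4}|G|$.*

### 3.4 Rates of convergence

Let

$$(5)\qquad\gamma=\frac1s\max\Big\{K-\frac{2(K+1)(s-2)}{K-1},\ \ K+3-2s,\ \ 0\Big\}.$$

The first term is the largest for $2<s\le(K+7)/4$, the second for $(K+7)/4\le s\le(K+3)/2$, and the third for $s\ge(K+3)/2$.

**THEOREM 2:** *Let $K\ge2$ and $s>2$, let $h^*$ be given by (2), and let $\varepsilon>0$ be sufficiently small.*

*(i) If $s<(K+3)/2$, then every nonempty $G\subset W$ with $\log|G|\le c\,\varepsilon^{-\gamma}$ satisfies*

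$$\Pr{}_E\Big(\min_{g\in\operatorname{conv}G}\|g-h^*\|\le\varepsilon\Big)\le\exp(-c\,\varepsilon^{-K/s}).$$

*(ii) There exist nonrandom sets $G_\varepsilon\subset W$ with $\log|G_\varepsilon|\le\varepsilon^{-\gamma}(\log(1/\varepsilon))^C$ such that*

$$\Pr{}_E\Big(\min_{g\in\operatorname{conv}G_\varepsilon}\|g-h^*\|_\infty\le\varepsilon\Big)\to1\qquad\text{as }\varepsilon\to0.$$

**COROLLARY 1:** *Make the assumptions of Theorem 2.*

*(i) Suppose that $s<(K+3)/2$ and that the observations form a perturbed grid with $N\ge(K/\varepsilon)^K$. Any segment search with at most $\exp(c\,\varepsilon^{-\gamma})$ draws attains $\|h-h^*\|_N\le\varepsilon$ with conditional probability at most $\exp(-c\,\varepsilon^{-K/s})$.*

*(ii) For any $x^1,\dots,x^N$, the algorithm of Section 3.3 with $G=G_{\varepsilon/2}$ attains $\|h-h^*\|_N\le\varepsilon$ within $\exp(\varepsilon^{-\gamma}(\log(1/\varepsilon))^C)$ draws, with conditional probability tending to one.*

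The last theorem concerns searches that use only parametric segments.

**THEOREM 3:** *Let $K\ge2$, and let $h^*$ be given by (2).*

*(i) If $2<s<(K+3)/2$, the closed convex hull of any given parametric family contains $h^*$ with probability zero.*

*(ii) If $s>(K+3)/2$ and $\alpha>0$, there is a parametric family whose closed convex hull contains $h^*$ with conditional probability at least $1-\alpha$.*

Part (i) applies even when the members of the family are chosen after looking at $h^*$. A parametric family has $\varepsilon$-nets of size polynomial in $1/\varepsilon$. By Lemma 3, polynomially many draws therefore suffice on the event in part (ii).

## 4 A small example

A cost function of $K+1$ prices is homogeneous of degree one, so it is determined by a concave function of $K$ relative prices. The experiment in Matzkin (1999) has two prices, which corresponds to $K=1$. That case is special. Every $g\in W$ can then be written as

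$$g(x)=\int_0^1\min\{x,t(p)\}\,dp,$$

where $t(p)$ is the length of the set $\{g'>p\}$. Thus a family with one parameter generates the whole constraint set.

With three prices, $K=2$. Table 1 compares the best segment search with a search that simply keeps its best draw. By inequality (9) below, the latter needs at least $\exp(c\,\varepsilon^{-K/s})$ draws.

TABLE 1: Exponents for $K=2$

| Smoothness $s$ | near 2 | 2.1 | 2.25 | 2.4 | 2.5 |
|---|---|---|---|---|---|
| Keeping the best draw, $K/s$ | 1 | .952 | .889 | .833 | .800 |
| Best segment search, $\gamma$ | 1 | .667 | .222 | .083 | 0 |

Searching along segments gains almost nothing in the exponent when $s$ is near 2. One half of an additional derivative brings the exponent down to zero.

## 5 Conclusion

We have found the largest possible entropy of the convex hull of a given number of concave functions with bounded slopes. For the model (2), we have also found the optimal exponent for the number of nonadaptive draws, and the smoothness above which parametric segments suffice.

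The lower bound on the number of draws does not cover draws that are recentered at the current solution, as they were in Matzkin's experiment. We have not determined the exponent for the worst function in a Hölder ball, and Theorem 3 leaves open the case $s=(K+3)/2$.

## 6 Appendix

We use four known facts.

**(F1)** Concave functions on $[0,1]^d$, $d\ge1$, with a fixed bound on their absolute values and Lipschitz constants can be divided into $\exp(C\eta^{-d/2})$ classes of $\|\cdot\|_\infty$-diameter at most $\eta$, for $0<\eta\le1$ (Bronshtein (1976); Guntuboyina and Sen (2013), Theorem 3.2).

**(F2)** For a bounded subset $A$ of a Euclidean space, let $w(A)=\mathbb E\sup_{a\in A}\langle Z,a\rangle$, where $Z$ is standard normal. The inequalities of Sudakov and Dudley state that, with absolute constants,

$$c\,\sup_{r>0}r\sqrt{\log\mathcal N(A,r)}\le w(A)\le C\int_0^\infty\sqrt{\log\mathcal N(A,r)}\,dr.$$

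**(F3)** Let $v$ be a finite combination of the $\phi_\omega$, and let $e$ be a unit vector. If all its frequencies satisfy $|\omega\cdot e|\le A$, then $\|\partial_ev\|_\infty\le2\pi A\|v\|_\infty$. This is Bernstein's inequality (Boas (1954), Chapter 11).

**(F4)** Let $V=\sum\xi_iV_i$ be a finite sum of functions on a fixed bounded Euclidean set, with independent standard normal coefficients. Suppose that $\operatorname{Var}V(x)\le\tau^2$ for all $x$, and that $\sum\operatorname{Lip}(V_i)\le A\tau$ with $A\ge2$. Then

$$\mathbb E\|V\|_\infty\le C\tau\sqrt{\log A},\qquad\Pr\big(\|V\|_\infty>\mathbb E\|V\|_\infty+\lambda\tau\big)\le e^{-\lambda^2/2}\quad(\lambda>0).$$

The first bound follows by taking the maximum over a net of mesh $1/A$, and the second is Gaussian concentration. For (F2) and (F4), see Boucheron, Lugosi, and Massart (2013), Chapters 5 and 13.

For $j\ge0$, let the *shell* $u_j$ be the part of the series (2) with $2^j\le|\omega|<2^{j+1}$. By (F4),

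$$(6)\qquad\mathbb E\|u_j\|_\infty\le C\sqrt{j+1}\;2^{-js}.$$

With (F3), this gives the smoothness stated in Section 2.1 and shows that $\sum_ju_j$ converges in $C^2$ almost surely. A distant tail of this series is small in $C^2$ with positive probability. So, independently, is the finite sum that precedes it. Hence $\Pr(E)>0$.

**PROOF OF LEMMA 1:** Let $P^k$ be the orthogonal projection onto functions that are affine in $x_k$ on each dyadic interval of length $\delta$, the other variables being fixed. Put $S_k=I-P^k$. Then $\|S_kv\|_\infty\le C\|v\|_\infty$. Since $P_\delta=P^1\cdots P^K$, we also have $\|R_\delta v\|\le\sum_k\|S_kv\|$. We treat $S=S_1$ and write $x=(x_1,x')$.

Let $g\in W$ and fix $x'$. Let $d_I$ be the decrease of the slope of $g(\cdot,x')$ over the dyadic interval $I$, so that $\sum_Id_I\le1$. On $I$, the function $g$ is within $\delta d_I$ of an affine function, so $|Sg|\le C\delta d_I$. Therefore

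$$(7)\qquad\|Sg\|_\infty\le C\delta,\qquad\int_X|Sg|\le C\delta^2.$$

Multiplying these bounds gives $\|Sg\|^2\le C\delta^3$, which proves the first claim.

Now let $0<\eta\le\delta$ and $m=\lceil\delta/\eta\rceil$. Define

$$g_p(x')=\max_{0\le t\le1}\{g(t,x')-pt\},\qquad\tilde g(x)=\min_{p\in\{0,1/m,\dots,1\}}\{g_p(x')+px_1\}.$$

Each $g_p$ is concave, because $g$ is jointly concave. It takes values in $[0,K]$ and is 1-Lipschitz in each variable.

Consider a point where both $g$ and $\tilde g$ are differentiable in $x_1$. The function $p\mapsto g_p(x')+px_1$ is convex, is at least $g(x)$, and equals $g(x)$ at $p=\partial_1g(x)$. Its minimum over the grid is therefore attained at some $p$ within $1/m$ of $\partial_1g(x)$. The corresponding line touches $\tilde g$ from above, so $p=\partial_1\tilde g(x)$. Hence $g-\tilde g$ is $(\eta/\delta)$-Lipschitz in $x_1$, and $\|S(g-\tilde g)\|_\infty\le C\eta$.

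Apply (F1), with $d=K-1$, to each of the $m+1$ functions $g_p$. This divides $W$ into at most

$$\exp\big(C(\delta/\eta)\,\eta^{-(K-1)/2}\big)$$

classes. If $f$ and $g$ are in the same class, then $\|\tilde f-\tilde g\|_\infty\le\eta$, and so $\|S(f-g)\|_\infty\le C\eta$. The second bound in (7) now gives $\|S(f-g)\|^2\le C\eta\delta^2$.

Do this for every coordinate and intersect the classes. We obtain $\exp(C\delta\eta^{-(K+1)/2})$ classes whose images under $R_\delta$ have diameter at most $C_0\delta\sqrt\eta$. We may take $C_0$ larger than the constant in the first claim. If $r\le C_0\delta^{3/2}$, choose $\eta=(r/C_0\delta)^2$. For larger $r$, one ball suffices. ∎

**PROOF OF LEMMA 2:** Take a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\chi(z-i)=1$. Define

$$\chi_k(z)=\sum_{i\equiv k\ (\mathrm{mod}\ M)}\chi(z/\delta-i),\qquad\nu_k(z)=\sum_{i\equiv k\ (\mathrm{mod}\ M)}1\{-1\le z/\delta-i<1\}.$$

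Then $\sum_k\chi_k=1$ and $\sum_k\nu_k=2$. Since $M\delta\le1$, the support of $\chi_k$ meets $X$ in at most $C/(M\delta)$ slabs. Within $X$, each slab is covered by $C\ell^{1-K}$ plates. This proves (i).

Let $\eta=C_1b\delta^{-2}$, with $C_1$ sufficiently large. By the product rule, for every unit vector $e$,

$$|\nabla(\chi_kv)|\le\eta\delta,\qquad|\partial_e^2(\chi_kv)|\le\eta\,\nu_k\big((e\cdot\theta)^2+\delta^2/\ell^2\big).$$

Define $q_k$ by $q_k(0)=q_k'(0)=0$ and $q_k''=\eta(2-M\nu_k)$. Then $\sum_kq_k=0$, so the $v_k$ average to $v$.

The function $q_k''$ has period $M\delta$, has mean zero, and is at most $2\eta$. Hence $|q_k'|\le2\eta M\delta$, and $|\nabla v_k|\le3\eta M\delta\le3\eta$. Finally, $\nabla v_k$ is Lipschitz, and almost everywhere

$$\partial_e^2v_k\le\eta M\nu_k(e\cdot\theta)^2+\eta\nu_k\frac{M\delta^2}{\ell^2}+\eta(2-M\nu_k)(e\cdot\theta)^2\le4\eta.$$

Thus $v_k$ is $4\eta$-small. ∎

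**PROOF OF THEOREM 1:** *Part (i).* Let $A=\operatorname{conv}G$. For dyadic $\delta$, put $r_0=(\delta^{K+2}/H)^{1/(K+1)}$. By Lemma 1 and the bound on $|G|$,

$$\log\mathcal N(R_\delta G,r)\le CH\min\{1,(r_0/r)^{K+1}\},$$

and the left side vanishes for $r>C\delta^{3/2}$. Since $(K+1)/2>1$, Dudley's inequality gives

$$w(R_\delta A)=w(R_\delta G)\le C\sqrt H\min\{r_0,\delta^{3/2}\}.$$

Put $\rho(\delta)=\delta^{K/2}\sqrt H\min\{r_0,\delta^{3/2}\}=\Phi(\delta^{-K},H)$. Sudakov's inequality then gives

$$(8)\qquad\log\mathcal N(R_\delta A,\rho(\delta))\le C\delta^{-K}.$$

It remains to cover the coarser scales. Fix $\delta=2^{-j}$ and $\rho=\rho(\delta)$, and write

$$I=R_\delta+\sum_{i=1}^jP_{2^{i-1}\delta}R_{2^i\delta}+P_1.$$

The $i$th term of the sum has rank at most $C(2^i\delta)^{-K}$. By (8), the image of $A$ under it is covered by $\exp(C(2^i\delta)^{-K})$ balls of radius $\rho(2^i\delta)\le2^{i(K+3)/2}\rho$. In dimension $d$, a ball of radius $R$ is covered by $(3R/r)^d$ balls of radius $r\le R$. This image is therefore covered by $\exp(Ci2^{-iK}\delta^{-K})$ balls of radius $2^{-i}\rho$.

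The set $P_1A$ is bounded and has dimension at most $2^K$. Since $\rho\ge\delta^{(K+3)/2}$, it is covered by $\exp(C\delta^{-K})$ balls of radius $\rho$. Adding the radii and multiplying the counts, we obtain

$$\log\mathcal N(A,3\rho)\le C\delta^{-K}.$$

For large $n$, choose $\delta\asymp n^{-1/K}$ so that the right side is at most $n\log2$. For bounded $n$, the claim holds because $W$ is bounded and $\Phi(n,H)\ge\Phi(n,1)$.

*Part (ii).* Let $0<\delta\le\ell\le1$; both are chosen at the end. Let $D$ be a large constant. In a fixed spherical cap of angular radius $\pi/4$, take a maximal set $\Theta$ of unit vectors at mutual distance at least $D\delta/\ell$. Its size is $m\asymp(\ell/\delta)^{K-1}$.

Fix a nonzero smooth function $\mu$ supported in $[-1/(8K),1/(8K)]$. For $\theta\in\Theta$, measure $(z,y)$ from the center of $X$. Consider the translates of

$$\mu^{(K)}(z/\delta)\,\mu(y_1/\ell)\cdots\mu(y_{K-1}/\ell)$$

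by the points of $\delta\mathbb Z\times(\ell\mathbb Z)^{K-1}$ of norm at most $1/4$. Denote them by $\psi_Q$, where $Q$ is the supporting box, with half-widths $\delta/(8K)$ and $\ell/(8K)$. All these boxes lie in the interior of $X$, and boxes with the same direction are disjoint. Their total number is $n_0\asymp m\delta^{-1}\ell^{1-K}\asymp\delta^{-K}$. Also, $\|\psi_Q\|^2\asymp\operatorname{vol}Q\asymp\delta\ell^{K-1}$.

These functions are nearly orthogonal. Let $Q$ and $Q'$ have directions $\theta\ne\theta'$. Choose a unit vector $e\perp\theta$ with $e\cdot\theta'\ge c|\theta-\theta'|$. Integrate by parts $K$ times along $e$, removing the derivatives from the factor $\mu^{(K)}$ of $\psi_{Q'}$. Along $e$, every other factor of $\psi_Q\psi_{Q'}$ has $i$th derivative bounded by $C\ell^{-i}$. Hence

$$|\langle\psi_Q,\psi_{Q'}\rangle|\le C\Big(\frac{\delta}{\ell|\theta-\theta'|}\Big)^K\operatorname{vol}(Q\cap Q').$$

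At most $C2^{i(K-1)}$ directions lie within $2^iD\delta/\ell$ of $\theta$. The sum of these bounds over $Q'$ is therefore at most $CD^{-K}\operatorname{vol}Q$, with $C$ independent of $D$. For large $D$, diagonal dominance gives

$$\Big\|\sum_Qa_Q\psi_Q\Big\|^2\ge c\,\delta\ell^{K-1}\sum_Qa_Q^2\qquad\text{for all real }a_Q.$$

Let $f=\sum_k(3x_k-x_k^2)/4$. For signs $a_Q=\pm1$, put

$$v^\theta=c_1\delta^2\sum_{Q\text{ of direction }\theta}a_Q\psi_Q,\qquad f_a=f+\frac1m\sum_\theta v^\theta.$$

Apply Lemma 2 to $v^\theta$, with $b=Cc_1\delta^2$. If $c_1$ is small, (4) shows that all the functions $f+v_k^\theta-v_k^\theta(0)$ belong to $W$. Let $G$ be the set of these functions, over all $\theta$, $k$, and signs. Every $f_a$ lies in $\operatorname{conv}G$. Each plate meets a bounded number of boxes of its own direction, so $v_k^\theta$ depends on at most $CB$ signs. Thus

$$|G|\le mM2^{CB}\le C\delta^{-K}2^{CB}.$$

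If $a$ and $a'$ differ in more than $n_0/10$ places, then

$$\|f_a-f_{a'}\|\ge c\,\frac{\delta^2}{m}\sqrt{\delta\ell^{K-1}n_0}\ \ge\ c\,\delta^2(\delta/\ell)^{(K-1)/2}.$$

At most $2^{n_0/2}$ sign vectors differ from a given one in $n_0/10$ places or fewer. Consequently, $e_n(\operatorname{conv}G)\ge c\,\delta^2(\delta/\ell)^{(K-1)/2}$ whenever $n_0>2n$.

Choose $\delta=c_2n^{-1/K}$, with $c_2\le1$ small enough that $n_0>2n$. Let $H'=c_3H$ and

$$\ell=\max\{(\delta/H')^{1/(K+1)},\ (H')^{-1/(K-1)}\}.$$

Take $c_3$ small, and then take the constant in the hypothesis $H\ge C\log(2n)$ large. Then $1\le H'\le\delta^{-K}$, so $\delta\le\ell\le1$. Also $B=H'$, so $|G|\le2^H$. Finally, $\delta^2(\delta/\ell)^{(K-1)/2}=\Phi(\delta^{-K},H')\asymp\Phi(n,H)$. ∎

**PROOF OF LEMMA 3:** Suppose that $r=\|h-h^*\|_N>\varepsilon$, and let $\bar g\in\operatorname{conv}G$ be within $\varepsilon/2$ of $h^*$. Then $\langle h^*-h,\bar g-h\rangle_N\ge r^2/2$, so the same inequality holds for some $g\in G$. Functions in $W$ take values in $[0,K]$. With $\lambda=r^2/(2K^2)\le1/2$, we therefore have

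$$\|h+\lambda(g-h)-h^*\|_N^2\le r^2-\lambda r^2+\lambda^2K^2\le r^2-\varepsilon^4/(4K^2).$$

Each draw produces such a decrease with probability at least $1/|G|$. No draw increases $r^2$, and initially $r^2\le K^2$. So there are at most $4K^4\varepsilon^{-4}$ such decreases. ∎

**PROOF OF THEOREM 2:** *Part (i).* Consider the coefficients $\langle h^*,\phi_\omega\rangle$ for the $n$ shortest nonzero frequencies. They are independent normal variables with standard deviations at least $cn^{-s/K-1/2}$. A ball of radius $r$ in $R^n$ has volume at most $(Cr/\sqrt n)^n$. Hence $\Pr(\|h^*-f\|\le r)\le(Crn^{s/K})^n$ for every fixed $f\in L^2(X)$. With $n=\lfloor(c_4/\varepsilon)^{K/s}\rfloor$ and $c_4$ small, this gives

$$(9)\qquad\Pr(\|h^*-f\|\le2\varepsilon)\le4^{-n}.$$

By (5), $\Phi(n,n^{s\gamma/K})=n^{-s/K}\asymp\varepsilon$. Both terms of $\Phi$ are positive powers of $H$. Theorem 1(i), with $H=c\,\varepsilon^{-\gamma}$ and $c$ small, therefore shows that $\operatorname{conv}G$ is covered by $2^n$ balls of radius $\varepsilon$. By (9), the conditional probability in the statement is at most $2^{-n}/\Pr(E)$.

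*Part (ii).* We write $h^*$, up to a small error, as an average of members of a nonrandom subset of $W$, and then discretize that subset.

Let $\Lambda=\log(1/\varepsilon)$, and write $\delta=2^{-j}$ for the scale of the shell $u_j$. Call the shell *low* if $\delta^{s-2}>\Lambda^{-3}$, *high* if $\delta^s<\varepsilon/\Lambda$, and *middle* otherwise. For small $\varepsilon$ these classes are disjoint, and the number $J$ of middle shells satisfies $1\le J\le C\Lambda$.

The sum $u_{\rm low}$ of the low shells has at most $\Lambda^C$ frequencies, and it converges to $u$ in $C^2$ almost surely as $\varepsilon\to0$. With probability tending to one, its coefficients are at most $\Lambda$ in absolute value. By (6), the sum of the high shells has expected supremum norm at most $C\varepsilon/\sqrt\Lambda$. That norm is therefore at most $\varepsilon/4$ with probability tending to one.

For each middle shell, set

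$$(10)\qquad\ell=\min\big\{1,\ \delta\,(\delta^{2-s}\Lambda^{-3})^{2/(K-1)}\big\}\in[\delta,1].$$

Cover the unit sphere by $m_j\le C(\ell/\delta)^{K-1}$ balls of radius $\delta/\ell$, centered at unit vectors $\theta$. Assign each frequency $\omega$ of the shell to one ball that contains $\omega/|\omega|$. This gives a decomposition $u_j=\sum_\theta u_{j,\theta}$.

The frequencies of $u_{j,\theta}$ satisfy $|\omega\cdot\theta|\le2/\delta$, and $|\omega\cdot e|\le2/\ell$ for all unit vectors $e\perp\theta$. Since $\ell\le1$, there are at most $C\delta^{-1}\ell^{1-K}$ of them. So $\operatorname{Var}u_{j,\theta}(x)\le C\delta^{2s}(\delta/\ell)^{K-1}$. By (F4), the bound

$$\|u_{j,\theta}\|_\infty\le\Lambda\,\delta^s(\delta/\ell)^{(K-1)/2}$$

fails with probability at most $\exp(-c\Lambda^2)$. There are at most $\varepsilon^{-C}$ pairs $(j,\theta)$, so the bound holds for all of them with probability tending to one. By (10), each function $v=Jm_ju_{j,\theta}$ then satisfies

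$$(11)\qquad\|v\|_\infty\le C\Lambda^2\delta^s(\ell/\delta)^{(K-1)/2}\le C\delta^2/\Lambda.$$

Repeated use of (F3) gives, for all $\alpha$ and $\beta$,

$$(12)\qquad|\partial_z^\alpha\partial_y^\beta v|\le\frac{C\delta^2}{\Lambda}\Big(\frac{4\pi}\delta\Big)^\alpha\Big(\frac{4\pi}\ell\Big)^{|\beta|}.$$

Apply Lemma 2 with $b=C\delta^2/\Lambda$. It expresses $v$ as the average of $M_j$ functions $v_k$ that are $(C/\Lambda)$-small. Consider

$$(13)\qquad g=f_0+u_{\rm low}+v_k-u_{\rm low}(0)-v_k(0).$$

The average of these functions over $(j,\theta,k)$, with weights $1/(Jm_jM_j)$, is $h^*$ with its high shells removed. It is within $\varepsilon/2$ of $h^*$ in $\|\cdot\|_\infty$. Up to a constant, $g=h^*+(u_{\rm low}-u)+v_k$. On $E$, the function $h^*$ has a positive margin. So by (4), all the functions (13) belong to $W$ with conditional probability tending to one.

Now let $F$ be the set of all members of $W$ that have the form (13), where

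- $(j,\theta,k)$ is arbitrary;
- $u_{\rm low}$ is any combination of the low frequencies with coefficients bounded by $\Lambda$;
- $v$ is any combination of the frequencies assigned to $(j,\theta)$ that satisfies (11).

The set $F$ is nonrandom. We count the bits needed to determine one of its members to within $o(\varepsilon)$.

The triple $(j,\theta,k)$ requires $C\Lambda$ bits. The coefficients of $u_{\rm low}$, rounded to multiples of $\varepsilon^2$, require $\Lambda^C$ bits. Since $M_j\le1/\delta\le1/\varepsilon$, it remains to specify $v$ to within $C\varepsilon^3$ on each of the $CB$ plates of Lemma 2(i).

Rescale a plate to $[-1,1]^K$. By (12), the Taylor polynomial of $v$ of degree $d=\lceil\Lambda\rceil$ has error at most $C^d/d!\le\varepsilon^3$. It has at most $C\Lambda^K$ coefficients, each bounded by $C$. Rounding them to multiples of $\varepsilon^4$ gives the required accuracy with $C\Lambda^{K+1}$ bits per plate.

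If $\ell=1$, then $B=1$. Otherwise, (10) gives

$$\delta\ell^{-(K+1)}\le\Lambda^C\delta^{-K+2(K+1)(s-2)/(K-1)},\qquad\ell^{-(K-1)}=\Lambda^6\delta^{-(K+3-2s)}.$$

In both cases $B\le\Lambda^C\delta^{-s\gamma}\le\Lambda^{C+\gamma}\varepsilon^{-\gamma}$.

Hence $F$ can be divided into $\exp(\varepsilon^{-\gamma}\Lambda^C)$ classes of $\|\cdot\|_\infty$-diameter at most $\varepsilon/2$. Let $G_\varepsilon$ contain one member of each class. Replacing each function (13) by the representative of its class completes the proof. ∎

**PROOF OF COROLLARY 1:** The difference of two members of $W$ varies by at most $KN^{-1/K}\le\varepsilon$ on each cube of the grid. So $\|h-h^*\|_N\le\varepsilon$ implies $\|h-h^*\|\le2\varepsilon$. Condition on the draws, and apply Theorem 2(i) to $G=\{g_0,\dots,g_t\}$ with accuracy $2\varepsilon$. This proves (i).

For (ii), Theorem 2(ii), Lemma 3, and Markov's inequality show that $\varepsilon^{-5}|G_{\varepsilon/2}|$ draws suffice. ∎

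**PROOF OF THEOREM 3:** *Part (i).* A parametric family contains an $\varepsilon$-net $G$ with $\log|G|=O(\log(1/\varepsilon))$. Every member of its closed convex hull is within $\varepsilon$ of $\operatorname{conv}G$. Since $\gamma>0$, Theorem 2(i) applies for all small $\varepsilon$. Its proof bounds the unconditional probability by $2^{-n}$, which tends to zero.

*Part (ii).* Let $\zeta$ be a smooth real function with compact support that equals 1 on $X$, and let $\hat\zeta$ be its Fourier transform. For a unit vector $\theta$ and $|z|\le\sqrt K$, put

$$r_\omega(\theta,z)=|S^{K-1}|\operatorname{Re}\Big[(1-\mathrm i)\int_0^\infty\hat\zeta(\rho\theta-\omega)\,e^{2\pi\mathrm i\rho z}\rho^{K-1}d\rho\Big].$$

By Fourier inversion in polar coordinates, $\phi_\omega(x)$ is the average over $\theta$ of $r_\omega(\theta,\theta\cdot x)$, for $x\in X$.

For $\omega\ne0$ we have $\rho\le|\omega|(1+|\rho\theta-\omega|)$. The rapid decay of $\hat\zeta$ therefore gives

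$$|\partial_z^kr_\omega(\theta,z)|\le C|\omega|^{K+1}\big(1+\operatorname{dist}(\omega,R\theta)\big)^{-K},\qquad k=0,1,2,$$

where $R\theta$ is the line spanned by $\theta$. In the same way, these three functions have Lipschitz constants at most $C|\omega|^{K+2}$ in $(\theta,z)$.

Let $U_j$ be obtained from $u_j$ by replacing each $\phi_\omega$ with $r_\omega$. The sum of $(1+\operatorname{dist}(\omega,R\theta))^{-2K}$ over the $j$th shell is at most $C2^j$. Hence

$$\operatorname{Var}\partial_z^kU_j(\theta,z)\le C\,2^{-j(2s+K)}\,2^{j(2K+2)}\,2^j=C\,2^{j(K+3-2s)}.$$

Since $s>(K+3)/2$, (F4) gives $\sum_j\mathbb E\|\partial_z^kU_j\|_\infty<\infty$ for $k\le2$.

Choose $\kappa>0$ so that $h^*$ has margin $\kappa$ with conditional probability at least $1-\alpha/2$. Let $\eta=c\kappa$, with $c$ small. Then choose $J$ and $D$ so large that, outside a further event of conditional probability $\alpha/2$,

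- the function $-\sum_{j>J}u_j$ is $(\kappa/2)$-small;
- the function $U=\sum_{j>J}U_j$ and its first two derivatives in $z$ are bounded by $\eta$;
- the coefficients of $\sum_{j\le J}u_j$ are bounded by $D$.

For each $\theta$, comparison of second derivatives gives

$$U(\theta,z)=a_0+a_1z+\frac\eta2z^2+\int_{-\sqrt K}^{\sqrt K}\big(\eta-\partial_z^2U(\theta,t)\big)\min\{0,t-z\}\,dt,$$

with $|a_1|\le C\eta$. The weight in the integral is nonnegative, and its total mass $a_2$ is at most $C\eta$. It follows that $h^*$ is an average, over $(\theta,t)$, of the functions

$$(14)\qquad f_0+\sum_{j\le J}u_j+a_1\,\theta\cdot x+\frac\eta2(\theta\cdot x)^2+a_2\min\{0,t-\theta\cdot x\},$$

each normalized to vanish at $0$. For small $c$, the sum of the last three terms is $(\kappa/2)$-small. By (4), all these functions belong to $W$.

The expression (14) is Lipschitz in $(\theta,t,a_1,a_2)$ and in the finitely many coefficients of $\sum_{j\le J}u_j$. All these parameters range over fixed bounded sets. The members of $W$ of this form make up the required parametric family. ∎
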